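\documentclass{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\half}{\tfrac12}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qb}{\overline{q}}
\newcommand{\Td}{T_\mathrm{d}}
\newcommand{\Ts}{T_\mathrm{s}}
\newcommand{\bd}{\beta_\mathrm{d}}
\newcommand{\bs}{\beta_\mathrm{s}}
\newcommand{\DL}{\Delta_\mathrm{L}}
\newcommand{\PL}{\Phi_\mathrm{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\title{Nucleation of a strongly coupled ferromagnet in $p>2$ spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
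\noindent
We consider the Langevin dynamics of the spherical $p$-spin glass with an $r$-spin ferromagnetic interaction of strength $J_0$, for $p,r\geqslant3$, started from the unmagnetized equilibrium state. For every temperature below the dynamical transition $\Td$ and every sufficiently large $J_0$, we prove that the ferromagnet appears after a time $e^{N\Delta+o(N)}$, and we determine $\Delta$. It is the barrier in the free energy of a single pure state. It exceeds the barrier in the free energy at constrained magnetization by a factor greater than $(p-1)^{r/(r-2)}$. Above $\Td$ the latter barrier gives the exponent up to a relative error which vanishes as $J_0\to\infty$. In this limit the rescaled exponent is discontinuous at $\Td$, and is smallest just above it.
\end{abstract}

\section{Introduction}

The spherical $p$-spin glass \cite{cs,chs} with an additional $r$-spin ferromagnetic interaction is a simple system in which a glass competes with an ordered state. For $r>2$ it has three features which make it a natural mean field model of nucleation: (i)~the ordering transition is first order, (ii)~the unmagnetized phase is locally stable at every coupling, (iii)~that phase is a liquid above a temperature $\Td$ and a glass below it. Gillin and Sherrington \cite{gs} obtained its phase diagrams, and interpreted them through the free energy $f(M)$ at constrained magnetization. One would like to know how long the metastable phase survives, and whether the barrier in $f(M)$, which we call the Landau barrier, gives the answer. For $r=p$ this is the time which Langevin dynamics needs to decode a spherical error-correcting code or to solve tensor PCA.

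Rigorous work on such times for $p>2$ has mainly given lower bounds, from free energy wells \cite{gj,bj,bgj}. For $p=r=2$, Gheissari, Grant and Yu \cite{ggy} found the exponential rate of passage between the two ferromagnetic states as a difference of free energies. For $p>2$ the landscape has exponentially many wells. A non-rigorous count of its saddles \cite{rbc} suggests that barriers read from a constrained free energy need not be the true ones.

In this paper we find the exact exponent of the nucleation time at every $T<\Td$, including the region of broken replica symmetry. We start from equilibrium at zero ferromagnetic coupling. We assume that the coupling $J_0$ is then set to a large constant, independent of $N$, so that nucleation is faster than the relaxation of the glass. The Landau barrier turns out to be wrong: for $p=r=3$ the true exponent is more than eight times larger. The correct barrier comes from following one pure state as it is magnetized, in the spirit of \cite{kpv,fp}. For every $T>\Td$ we show that the Landau barrier is correct to leading order in large $J_0$. The validity of that leading order is thus decided by the dynamical transition, which leaves no trace in the equilibrium free energy. The precise statements are in Section~\ref{results}.

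\section{The model}

We fix integers $p,r\geqslant3$ and write $(x,x')=x\cdot x'/N$. The spins lie on the sphere $S=\{x\in\mathbb R^N:(x,x)=1\}$, with uniform probability measure $dx$. The Hamiltonian is
\begin{equation}
\mathcal H(x)=-H(x)-\frac{NJ_0}{r}M(x)^r,\qquad
H(x)=N^{-(p-1)/2}\sum_{i_1,\ldots,i_p}W_{i_1\ldots i_p}x_{i_1}\cdots x_{i_p},
\end{equation}
where the couplings $W$ are independent standard Gaussians, $v=(1,\ldots,1)$ and $M(x)=(x,v)$. This is the model of \cite{gs} with $J^2=2$, except that repeated indices are kept so that the law of $H$ is rotation invariant. In particular $v$ may be regarded as uniform on $S$ and independent of $H$. With $\beta=1/T$ we put
\[
\xi(t)=\beta^2t^p,\qquad b=\beta J_0,\qquad u(M)=bM^r/r,\qquad G=\beta H+Nu(M).
\]

The dynamics $x_t$ is the diffusion on $S$ with generator $L=\dv\nabla+\nabla G\cdot\nabla$ and Dirichlet form $\cD(f)=\int|\nabla f|^2e^G\,dx$. Here $\nabla$ is the gradient on the sphere; the Euclidean gradient is written $\partial$. The initial point $x_0$ is drawn from the Gibbs measure $\mu=e^{\beta H}dx/Z$. The nucleation time is
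\begin{equation}
\tau=\inf\{t:|M(x_t)|\geqslant\half\}.
\end{equation}

The dynamical transition is at $\bd^2=(p-1)^{p-1}/(p(p-2)^{p-2})$. Thus $\beta<\bd$ exactly when
\begin{equation}
(1-t)\xi'(t)<t\qquad\text{for all }t\in(0,1].
\label{ergodic}
\end{equation}
The static transition $\bs>\bd$ is the largest $\beta$ for which $\xi(t)+t+\ln(1-t)\leqslant0$ on $[0,1)$.

We call an event \emph{rare} if its probability is at most $e^{-aN}$ for some $a>0$ and all large $N$. The \emph{weight} of a set $A\subset S$ is $\int_Ae^{\beta H}dx$. We denote by $\cR$ the event that the injective norm of $W$ is at most a large constant times $\sqrt N$. Its complement is rare under all the laws used below. On $\cR$ the $k$th derivative of $\beta H$ has norm at most $KN^{1-k/2}$ in the ball bounded by $S$, with $K=K(p,\beta)$.

For a Gaussian field $h$ on a sphere with constant mean and variance, the \emph{planted law} of $(x,h)$ is the one with density proportional to $e^{h(x)}$. Under it $x$ is uniform, and $h$ is shifted by its covariance with $h(x)$. The expected weight of a set is the expected total weight times its planted probability.

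\section{Statics}

\subsection{Known results}

For $\beta>\bd$ let $\lambda=\min(\beta,\bs)$, and define $y\in(0,\frac1{p-1})$, $q\in[1-y,1)$ and $E$ by
\begin{equation}
p\lambda^2(1-y)^{p-2}y=1,\qquad p\beta^2q^{p-2}(1-q)^2=y,\qquad E=\frac{1+(p-1)y}{\sqrt{py}}.
\label{params}
\end{equation}
The roots are unique, and $q=1-y$ when $\beta\leqslant\bs$. For $\beta<\bd$ we set $q=0$ and $y=1$. In all cases we define $\qb$ by
\begin{equation}
1-\qb=(1-q)/y.
\label{qbar}
\end{equation}
For $\beta>\bd$ we also need the TAP free energy and the complexity,
\begin{gather*}
\cT(t)=\beta Et^{p/2}+\half\ln(1-t)+\half\eta_t(1-t),\qquad \eta_t(s)=\xi(t+s)-\xi(t)-s\xi'(t),\\
\Theta=-\half\left[\ln y+1-y+\frac{(1-y)^2}{py}\right].
\end{gather*}
The function $k(t)=(1-t)\sqrt{\xi''(t)}$ decreases on $[\frac{p-2}p,1]$ and $k(q)^2=(p-1)y<1$. Hence for some $\ell_0>0$ and $k_0<1$,
\begin{equation}
(1-t)^2\xi''(t)\leqslant k_0\qquad\text{for }t\in[q-\ell_0,1].
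\label{stable}
\end{equation}
Differentiating $\cT$ gives $2(1-t)\cT'(t)=-(k(t)-k(q))(k(t)-1/k(q))$. So $\cT$ has a nondegenerate local maximum at $q$ and decreases strictly on $[q,1)$. We put $\Phi_0=\cT(q)$ if $\beta>\bd$ and $\Phi_0=\beta^2/2$ if $\beta<\bd$.

We use three published results. In the first two, $h$ is a centred Gaussian field on $S$ with covariance $N\eta((x,x'))$, where $\eta$ is a polynomial with nonnegative coefficients.

\begin{enumerate}
\item[(A)] \cite{tal,chen,pt} The free energy $N^{-1}\ln\int e^hdx$ converges to the minimum of the Crisanti--Sommers functional over probability measures $\zeta$ on $[0,1)$. The minimizer is unique. The functional depends on $\eta$ only through the term $\half(\eta(1)-\int\eta\,d\zeta)$, and an external field $B$ acts as a term $B^2t$ in $\eta$. Its value at $\zeta=\delta_t$ is
\begin{equation}
\half\left[\eta(1)-\eta(t)+\frac t{1-t}+\ln(1-t)\right].
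\label{RS}
\end{equation}
For $\eta=\xi$ and $\beta\leqslant\bs$ the minimum is $\beta^2/2$ and $\zeta=\delta_0$. For $\beta>\bs$ the minimum is $\cT(q)$, and $\zeta$ has atoms at $0$ and $q$ and mean $\qb>0$.
\item[(B)] \cite{bcns} If $\eta'(1)>\eta''(1)$ then $N^{-1}\max h\to\sqrt{\eta'(1)}$.
\item[(C)] \cite{abc} The expected number of critical points of $H$ with $H/N$ near $E$ has exponential rate $\Theta$, and the rate is continuous in the energy. Given a critical point of value $Ne$, the Hessian is a GOE matrix with spectral edge $2\sqrt{p(p-1)}$, minus $pe$. For $\beta\geqslant\bs$ one has $\Theta=0$ and $\max H/N\leqslant E+o(1)$ in probability.
\end{enumerate}
Note that $pE>2\sqrt{p(p-1)}$. Substituting (\ref{params}) shows that $\Theta+\cT(q)=\beta^2/2$ for $\bd<\beta\leqslant\bs$. Thus for all $\beta>\bd$,
\begin{equation}
N^{-1}\ln Z\to\Theta+\Phi_0.
\label{total}
\end{equation}

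\subsection{The Landau barrier}

Let $\PL(M)$ be the exponential rate of the weight of the configurations with magnetization near $M$. The constrained free energy of \cite{gs} is given by $-\beta f(M)=\PL(M)+u(M)$, and the Landau barrier is
\begin{equation}
\DL=\max_{0\leqslant M\leqslant1/2}\left[\PL(0)-\PL(M)-u(M)\right].
\end{equation}
By (A) and the uniqueness of the minimizer, the free energy in a field $B$ is differentiable in $B$, and exceeds its value at $B=0$ by $\half(1-\qb)B^2+o(B^2)$. By the G\"artner--Ellis theorem $\PL$ is its Legendre transform, so $\PL(0)-\PL(M)\sim M^2/(2(1-\qb))$ as $M\to0$. Therefore
\begin{equation}
\DL\sim\frac{r-2}{2r}\,b^{-2/(r-2)}(1-\qb)^{-r/(r-2)}\qquad(J_0\to\infty).
\label{DLasym}
\end{equation}

\subsection{The pure states}

In the rest of this section $\beta>\bd$. For large $\beta$ a much finer form of the next lemma is due to Subag \cite{subag1}. We need it at all $T<\Td$, and we use his device of many orthogonal replicas \cite{subag2} in the proof.

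\begin{lemma}\label{states}
There is $\delta_N\to0$ such that, with probability tending to one, $H$ has a critical point $\sigma\in S$ for which each of $|H(\sigma)/N-E|$, $|(x_0,\sigma)-\sqrt q|$, $|M(\sigma)|$ and $|M(x_0)|$ is at most $\delta_N$.
\end{lemma}

\begin{proof}
The last two bounds follow by taking $v$ random. It suffices to prove the first two with an arbitrary fixed tolerance.

Suppose that $\beta\leqslant\bs$. Under the planted law $H$ acquires the mean $N\beta c^p$, where $c=(x,x_0)$. By (B), the maximum of $H/N$ at fixed $c$ tends to $\beta c^p+\sqrt{p(1-c^2)}$ when $c^2>\frac{p-2}{p-1}$. This function has a strict local maximum at $c=\sqrt q$, with value $E$. By Gaussian concentration and the derivative bounds, $H$ has a local maximum as required outside a rare event. Since $Z\geqslant e^{-o(N)}\E Z$ with probability tending to one, the conclusion holds for the original law.

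Now let $\beta>\bs$, and let $A$ be the set of points which have no such $\sigma$. Suppose that $\mu(A)$ does not tend to zero in probability. Along a subsequence we may then fix realizations of $H$ for which $\mu(A)$ is bounded below and which have the countably many typical properties used next.

\emph{Extracting a pure state.} Let $q'$ be the largest number such that, along a further subsequence, some cap $\{(x,n)\geqslant\sqrt{q'}-o(1)\}$ with $n\in S$ meets $A$ in $\mu$-measure $e^{-o(N)}$. It exists by a diagonal argument, and $q'<1$ by a volume bound. Let $\nu$ be $\mu$ conditioned on this intersection. For each $\eps>0$ the sets $\{(x,n)>\sqrt{q'}+\eps\}$ and $\{|(x,n')|>\eps\}$ have exponentially small $\nu$-measure, uniformly over $n'\in S$ orthogonal to $n$. Otherwise a cap centred on $n$, or in the plane of $n$ and $n'$, would contradict maximality. Hence two samples from $\nu$ have overlap within $\eps$ of $q'$ outside a rare event.

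\emph{The bound $q'\geqslant q$.} Let $H'$ be an independent pure $j$-spin field, and put $g(s)=N^{-1}\E'\ln\int e^{sH'}d\nu$. Gaussian integration by parts gives $g'(s)=s(1-\E'\langle(x,x')^j\rangle_s)$, where the bracket refers to the tilted measure. Since $\max|H'|=O(N)$, a tilt with $s$ small does not destroy the concentration of the overlap. So $g(s)\geqslant\half s^2(1-(q'+\eps)^j)-o(1)$ for small $s$. On the other hand $\nu\leqslant e^{o(N)}\mu$. Inserting the minimizer for $\xi$ into the functional for $\xi+s^2t^j$ gives $g(s)\leqslant\half s^2(1-\qb q^{j-1})+o(1)$. Thus $q'^j\geqslant\qb q^{j-1}$ for every $j$, and $q'\geqslant q$.

\emph{The energy of the centre.} For $m$ with $t=(m,m)$ in a compact subset of $(0,1)$, put $H_m(x)=H(x)-H(m)-\partial H(m)\cdot(x-m)$. Let $I(m)$ be the integral of $\exp(\beta\sum_iH_m(x^i))$ over $l$-tuples of points of $S$ with all $|(x^i-m,m)|$ and $|(x^i-m,x^j-m)|$, $i\neq j$, at most $l^{-2}$. For displacements orthogonal to $m$, the field $\beta H_m$ has covariance function $\eta_t$. Hence
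\[
(lN)^{-1}\ln\E I(m)\leqslant\half\ln(1-t)+\half\eta_t(1-t)+O(1/l)+o(1).
\]
The same bound holds if the tolerance $l^{-2}$ is multiplied by a constant. Apply Markov's inequality on a net of mesh $l^{-2}\sqrt N$, which has $e^{O(N\ln l)}$ points. Typically, then, the bound holds for $I(m)$ itself, for all $m$, with error $O(\ln l/l)$.

Take $m=\sqrt{q'}\,n$. Independent samples from $\nu$ satisfy the constraints, and also $\partial H(m)\cdot(x^i-m)=o(N)$, with probability tending to one. The set carrying $\nu$ has weight $e^{N\cT(q)+o(N)}$. Letting $l\to\infty$ we obtain
\[
\cT(q)\leqslant\cT(q')-\beta q'^{p/2}\left(E-H(n)/N\right)+o(1).
\]
By (C) and the monotonicity of $\cT$, this forces $q'=q$ and $H(n)/N\to E$.

Finally, $\Theta=0$, while a GOE eigenvalue at a fixed distance above the edge is rare. By the Kac--Rice formula, all critical points with $H/N\geqslant E-o(1)$ therefore typically have a Hessian bounded above by a negative constant. The component of $\{H\geqslant H(n)\}$ containing $n$ contains such a point $\sigma$, and has diameter $o(\sqrt N)$ by the bound on third derivatives. So $(x,\sigma)\to\sqrt q$ under $\nu$, contradicting the definition of $A$.
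\end{proof}

We write $\PP_\sigma$ for the law of $H$ conditioned on $\nabla H(\sigma)=0$ and $H(\sigma)=Ne$, where $|e-E|$ and $|M(\sigma)|$ are at most $\delta_N$. All estimates are uniform over such $e$ and $\sigma$. We argue as if $v\perp\sigma$: projecting $v$ changes $M$, $G/N$ and $\nabla G/\sqrt N$ by $o(1)$, which affects nothing below. We put
\[
c=(x,\sigma),\qquad \cW=\{x:|c-\sqrt q|\leqslant\delta_N,\ |M|\leqslant\delta_N\}.
\]

\begin{lemma}\label{transfer}
Let $\pi(x,H)\in[0,1]$, and suppose that $\E_\sigma\int_\cW\pi\,e^{\beta H}dx\leqslant e^{N(\Phi_0-a)}$ for some $a>0$ and all large $N$. Then $\E\,\pi(x_0,H)\to0$.
\end{lemma}

\begin{proof}
Call the integral $U_\sigma$. By Lemma~\ref{states} and (\ref{total}), it suffices to show that the expected sum of $U_\sigma$ over the admissible critical points is exponentially smaller than $e^{N(\Theta+\Phi_0)}$. The Kac--Rice formula expresses this sum through $\E_\sigma[|\det|\,U_\sigma]$, where $\det$ is the Hessian determinant. The shift $pe$ lies outside the limiting spectrum, so concentration of the spectral measure at speed $N^2$ gives $\|\det\|_s=e^{o(N)}\|\det\|_1$ for every fixed $s$. By H\"older's inequality,
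\[
\E_\sigma[|\det|\,U_\sigma]\leqslant\|\det\|_s\,\|U_\sigma\|_1^{1-2/s}\,\|U_\sigma\|_2^{2/s}.
\]
Since $\|U_\sigma\|_2\leqslant e^{O(N)}$, the claim follows from (C) on taking $s$ large.
\end{proof}

\subsection{The free energy of one state}

Under $\PP_\sigma$ the field $\beta H$ has mean $N\beta ec^p$ and covariance
\[
N\left[\xi((x,x'))-\xi(cc')-\xi'(cc')\left((x,x')-cc'\right)\right].
\]
The configurations with $(x,\sigma)$ near $c>0$ therefore have expected weight of rate $\cT(c^2)$. Now fix $M$ as well, and put $\rho^2=c^2+M^2$. As a function of the component of $x$ orthogonal to $\sigma$ and $v$, the field is a mixed spin glass whose covariance function satisfies
\begin{equation}
\eta'(s)=\xi'(\rho^2+s)-\xi'(c^2).
\label{section}
\end{equation}
Adding the mean and the entropy $\half\ln(1-\rho^2)$ to its replica symmetric value (\ref{RS}) gives
\begin{equation}
F(c,M)=\beta Ec^p+\half\left[\xi(1)-\xi(Q)-(1-Q)\xi'(c^2)+\frac{Q-\rho^2}{1-Q}+\ln(1-Q)\right],
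\label{F}
\end{equation}
where we choose the overlap $Q$ to be stationary:
\begin{equation}
Q-\rho^2=(1-Q)^2\left(\xi'(Q)-\xi'(c^2)\right).
\label{Q}
\end{equation}
By (\ref{stable}) and the implicit function theorem, for $(c,M)$ near $(\sqrt q,0)$ equation (\ref{Q}) has a unique solution near $q$. It is analytic in $(c,M^2)$, it satisfies $Q\geqslant\rho^2$, and it gives $F(c,0)=\cT(c^2)$.

Hence for $|M|\leqslant\overline M$, where $\overline M=\overline M(p,\beta)$ is small, $F(\cdot,M)$ has a unique maximizer $c(M)$ in a fixed neighbourhood of $\sqrt q$. We define
\begin{equation}
\Phi(M)=F(c(M),M),\qquad \Delta=\max_{0\leqslant M\leqslant\overline M}\left[\Phi_0-\Phi(M)-u(M)\right].
\label{Delta}
\end{equation}
Since $\partial F/\partial(M^2)=-1/(2(1-Q))$, we have $\Phi_0-\Phi(M)=M^2/(2(1-q))+O(M^4)$. So for large $J_0$ the barrier does not depend on $\overline M$. It is attained at a point $M_\mathrm{b}$ of order $b^{-1/(r-2)}$, and
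\begin{equation}
\Delta\sim\frac{r-2}{2r}\,b^{-2/(r-2)}(1-q)^{-r/(r-2)}\qquad(J_0\to\infty).
\label{Dasym}
\end{equation}

\begin{lemma}\label{upper}
Let $\ell>0$ be small. For $|M'|\leqslant\overline M$ and $\eps>0$ there is $\eps'>0$ such that, outside a $\PP_\sigma$-rare event, the set $\{|c-\sqrt q|\leqslant\ell,\ |M-M'|\leqslant\eps'\}$ has weight at most $e^{N(\Phi(M')+\eps)}$.
\end{lemma}

\begin{proof}
By (A), $F(c,M')$ bounds the free energy of each section from above. Apply Gaussian concentration on a fine finite grid of values of $c$, and use the gradient bound to pass to nearby sections.
\end{proof}

\section{Dynamics}

\subsection{Two general estimates}

The first two lemmas concern any fixed smooth $G$ with $|\nabla G|=O(\sqrt N)$. We write $P_x$ for the law of the diffusion started at $x$, and $\tau_\Omega$ for its exit time from $\Omega$.

\begin{lemma}\label{cut}
If $\psi$ is Lipschitz and equal to $1$ outside $\Omega$, then
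\[
\int_\Omega P_x(\tau_\Omega\leqslant t)\,e^Gdx\leqslant3\left(t\,\cD(\psi)+\int_\Omega\psi^2e^Gdx\right).
\]
\end{lemma}

\begin{proof}
The mean $\psi_0(x)$ of $e^{-\tau_\Omega/t}$ under $P_x$ solves $tL\psi_0=\psi_0$ in $\Omega$. It therefore minimizes the bracket, and integration by parts shows that the minimum is $\int_\Omega\psi_0e^G$. Moreover $P_x(\tau_\Omega\leqslant t)\leqslant3\psi_0(x)$.
\end{proof}

\begin{lemma}\label{flow}
Let $\Pi$ be a finite measure on sequences $X_0,\ldots,X_k\in S$ with $|X_{j+1}-X_j|\leqslant\delta\sqrt N$, where $\delta$ is small. Suppose that each marginal of $\Pi$ is at most $\Lambda e^Gdx$. Then for large $N$ and every $f$,
\[
\int\left(f(X_0)-f(X_k)\right)^2d\Pi\leqslant k^2\Lambda\,e^{O(\sqrt\delta)N}\,\cD(f).
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality it suffices to take $k=1$. Choose $z$ uniformly in the geodesic ball of radius $\sqrt{\delta N}$ about $X_0$, and let $V$ be the volume of that ball. Both $X_0$ and $X_1$ lie in the ball $B_z$ of radius $(\sqrt\delta+2\delta)\sqrt N$ about $z$. For either of them, the joint distribution with $z$ is at most $\Lambda V^{-1}e^{G(x)}1_{x\in B_z}\,dx\,dz$.

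Let $f_z$ be the uniform mean of $f$ on $B_z$. This ball is convex, and $G$ varies on it by $O(\sqrt\delta)N$. The Poincar\'e inequality therefore gives
\[
\int_{B_z}(f-f_z)^2e^G\leqslant e^{O(\sqrt\delta)N}\int_{B_z}|\nabla f|^2e^G .
\]
Integrate over $z$, and use $\mathrm{vol}(B_z)/V\leqslant(1+2\sqrt\delta)^N$.
\end{proof}

To apply Lemma~\ref{flow} to the survival probability we need two things. One is a measure on paths which crosses the barrier. The other is a bound on $\cD(f)$, which requires us to exclude traps beyond the barrier.

\subsection{Linear response}

We use an approximate solution of the Poisson equation for the magnetization. This is a classical device \cite{kv}, which has been used at high temperature for tensor PCA in \cite{dsch}. The lemma is stated in dimension $N$, and holds equally in dimension $N-1$.

\begin{lemma}\label{response}
Let $h$ be a mixed field as in \textup{(A)}, with $\eta(0)=\eta'(0)=0$ and $(1-t)\eta'(t)<t$ on $(0,1]$. For every $\eps>0$ there are a tangent vector field $w$ and a map $m:S\to\mathbb R^N$, the latter not depending on $v$, such that
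\begin{equation}
\dv w+\nabla h\cdot w=N(v,m-x).
\label{poisson}
\end{equation}
When the couplings have injective norm $O(\sqrt N)$, the functions $w/\sqrt N$, $m/\sqrt N$ and $(v,\partial_wm)$ are bounded, and are $O(N^{-1/2})$-Lipschitz in $x$ and in the couplings with that norm. Under the planted law, outside a rare event,
\begin{equation}
|(v,w)-1|\leqslant\eps,\qquad(m,m)\leqslant\eps,\qquad|(v,\partial_wm)|\leqslant\eps.
\label{good}
\end{equation}
\end{lemma}

\begin{proof}
In this proof $x_t$ is the Langevin diffusion for $h$, with semigroup $P_t$. For a large fixed $t$ we take
\[
m=P_tx,\qquad w=\nabla\int_0^tP_s(v\cdot x)\,ds,
\]
so that (\ref{poisson}) holds.

We realize the diffusion as $x_t=O_t\tilde x_t$, where $O_t$ is a Brownian motion on $SO(N)$ and $d\tilde x_t/dt=O_t^{-1}\nabla h(O_t\tilde x_t)$. The noise then acts by isometries. Gronwall's inequality bounds the first and second derivatives of the flow with respect to its starting point and the couplings, and this gives the stated regularity. These bounds grow at most exponentially in the normalized injective norm, so they have all moments. By concentration of measure, the three quantities in (\ref{good}) and $(x,P_sx)$ are close to their planted means outside rare events.

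Under the planted law the diffusion is stationary and reversible. Put $C(t)=\E(x_0,x_t)$. Rotation invariance and integration by parts give
\[
\E(v,w)=1-C(t),\qquad\E(m,m)=C(2t),\qquad\E(v,\partial_wm)=C(t)-C(2t).
\]
It remains to show that $\limsup_NC(t)\to0$ as $t\to\infty$. This follows from the equilibrium equation of \cite{chs}, which is established in \cite{ds} for a soft spherical constraint. We derive it for the present dynamics.

By the gradient bound and It\^o's formula, $(x_0,x_s)$ has variance $O(1/N)$ given $x_0$ and $h$. So all two-time overlaps converge to their means. Also $(x_t,\partial h(x_t))\to\eta'(1)$ by stationarity. Hence
\[
C'(t)=-(1+\eta'(1))C(t)+\E(x_0,\partial h(x_t))+o(1).
\]
The planted mean of $h$ contributes $\eta'(C(t))$ to the last expectation.

Write the centred part of $h$ as $\sum_\alpha g_\alpha h_\alpha$, with $g_\alpha$ standard Gaussians. Let $A_{ts}$ be the Jacobian of the flow from time $s$ to time $t$, extended by zero on $x_s$. Then $\partial x_t/\partial g_\alpha=\int_0^tA_{ts}\,\partial h_\alpha(x_s)\,ds$. Differentiating the covariance of $h$ three times gives
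\[
\sum_\alpha\partial^2h_\alpha(x_t)\left[x_0,A_{ts}\,\partial h_\alpha(x_s)\right]=\eta''((x_t,x_s))\,(x_0,x_s)\tr A_{ts}+O(\|A_{ts}\|).
\]
By reversibility $\E\tr A_{ts}=\sum_i\E\,\nabla P_{t-s}x_i\cdot\nabla x_i=-NC'(t-s)$, where $x_i$ is the $i$th coordinate. Gaussian integration by parts now yields
\begin{equation}
C'(t)=-(1+\eta'(1))C(t)+\eta'(C(t))-\int_0^tC'(s)\eta''(C(s))C(t-s)\,ds+o(1).
\label{mct}
\end{equation}

The functions $C$ are completely monotone, with $C''(0)$ bounded in $N$. Every subsequential limit therefore solves (\ref{mct}) exactly and decreases to some $C_\infty\geqslant0$. Letting $t\to\infty$ gives $C_\infty=(1-C_\infty)\eta'(C_\infty)$, so $C_\infty=0$. Monotonicity and compactness make the decay uniform over subsequences.
\end{proof}

\subsection{Absence of traps}

We treat the glass and the liquid together. For $T<\Td$ we work under $\PP_\sigma$ and put $\Sigma=\{|c-\sqrt q|<\ell\}$. For $T>\Td$ we use the original law and put $\Sigma=S$. In both cases $\Sigma$ has expected weight $e^{N\Phi_0+o(N)}$. Define $M_1$, $\Omega$ and the survival probability by
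\begin{equation}
b(M_1/2)^{r-1}=2(K+1),\qquad\Omega=\Sigma\cap\{|M|<M_1\},\qquad f_t(x)=P_x(\tau_\Omega>t).
\label{M1}
\end{equation}
Both $M_1$ and $u(M_1)$ are of order $b^{-1/(r-1)}$. As $J_0\to\infty$ they tend to zero, but much more slowly than $M_\mathrm{b}$, $\Delta$ or $\DL$.

\begin{lemma}\label{notraps}
Let $T\neq\Td$. Fix $\ell$ small enough and then $J_0$ large enough. For every $\eps>0$, outside a rare event,
\[
\cD(f_t)\leqslant e^{N(\Phi_0+\eps)}/t\qquad\text{for all }t\geqslant N^2.
\]
\end{lemma}

\begin{proof}
Put $\chi=1-q$, define $\alpha$ by $(1+\alpha)^{r-2}=5/4$, and set $\eps_0=\alpha^2\chi/128$.

In the glass write $x=c\sigma+\sqrt D\,\tilde x$, where $D=1-c^2$. At $c=\sqrt q$ the field, as a function of $\tilde x$, has covariance function $\eta(t)=\eta_q(\chi t)$. By (\ref{stable}), $\eta''(t)<(1-t)^{-2}$, so Lemma~\ref{response} applies with tolerance $\eps_0$. We make the same construction of $w$ and $m$ at each $c$. In the liquid we take $D=1$ and $\tilde x=x$, and the lemma applies by (\ref{ergodic}).

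Let $\hat w$ be the vector field which keeps $c$ fixed and moves $\tilde x$ with velocity $\sqrt D\,w$. With $B=bM^{r-1}$, equation (\ref{poisson}) gives
\[
\Psi:=N^{-1}\left(\dv\hat w+\nabla G\cdot\hat w\right)=\sqrt D\,(v,m)-M+BD\,(v,w).
\]
Let $M_2=(1+\alpha)(b\chi)^{-1/(r-2)}$, so that $|M|\leqslant\chi|B|/(1+\alpha)$ when $|M|\geqslant M_2$. We claim that each of the following subsets of $\Omega$ satisfies $\E\,1_\cR\int e^Gdx\leqslant e^{N\Phi_0+o(N)}$.

(i) \emph{The set where $|M|\leqslant M_2$, together with $\{M<0\}$ if $r$ is odd.} Here $u(M)\leqslant5M^2/(12\chi)$, which is at most $M^2/(2D)$ for small $\ell$. This is paid for by the entropy $\half\ln(1-M^2/D)$.

(ii) \emph{The set where $(v,w)<1-2\eps_0$ or $(m,m)>2\eps_0$.} By (\ref{good}), its expected weight on $\cR$ is at most $e^{N(\Phi_0-a)}$, with $a>0$ independent of $J_0$. In the glass this uses the Lipschitz bounds to pass from $\sqrt q$ to nearby $c$, and requires $\ell$ small. We take $J_0$ so large that $u(M_1)<a$.

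(iii) \emph{The remaining points at which $|(v,m)|>\alpha\chi|B|/4$.} There $u(M)\leqslant\chi B^2\leqslant16(v,m)^2/(\alpha^2\chi)$. We average over the direction of $v$, orthogonal to $\sigma$ in the glass. Since $m$ does not depend on $v$ and $(m,m)\leqslant2\eps_0$, the mean of $\exp(16N(v,m)^2/(\alpha^2\chi))$ is at most $2$.

Let $A$ be the union of the three sets. On $\Omega\setminus A$ we have, for small $\ell$,
\[
\mathrm{sign}(M)\,\Psi\geqslant\chi|B|\left(1-3\eps_0-\frac1{1+\alpha}-\frac\alpha4\right)\geqslant\frac{\alpha M_2}4 .
\]
Multiply $\hat w$ by a smooth function of $M$ which equals $\mathrm{sign}(M)$ for $|M|\geqslant M_2$. The new $\Psi$ is bounded on $\Omega$, and is at least $\alpha M_2/4$ outside $A$.

Let $0\leqslant f\leqslant1$ vanish outside $\Omega$, and write $\|f\|^2=\int f^2e^G$. Integration by parts gives
\[
\int\Psi f^2e^G=-\frac2N\int f\,\hat w\cdot\nabla f\,e^G\leqslant O(N^{-1/2})\,\|f\|\,\cD(f)^{1/2}.
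\]
Hence $\|f\|^2\leqslant K'(\int_Ae^G+\cD(f))$, with $K'$ independent of $N$. Now $\frac d{dt}\|f_t\|^2=-2\cD(f_t)$, so
\[
\|f_t\|^2\leqslant K'\int_Ae^G+e^{O(N)-2t/K'} .
\]
As $\cD(f_t)$ is nonincreasing, we also have $\cD(f_t)\leqslant\|f_{t/2}\|^2/t$. Markov's inequality for $\int_Ae^G$ completes the proof.
\end{proof}

\subsection{Magnetizing a pure state}

Linear response gives the barrier only to leading order. To obtain it exactly we must move almost the whole weight of the state to magnetization $M$ at the cost $\Phi_0-\Phi(M)$. The construction joins Bolthausen's iteration \cite{bolt} to the incremental schemes used for optimization \cite{ams} and sampling \cite{hmp}. We arrange it so that it preserves the uniform measure exactly, for each realization of $H$.

\begin{lemma}\label{transport}
Let $T<\Td$, $0<M'\leqslant\overline M$ and $\eps,\delta>0$, and let $\cB$ be a $\PP_\sigma$-rare event. There are $a>0$, numbers $0=M^{(0)}\leqslant\cdots\leqslant M^{(k)}=M'$ independent of $N$, and a measure $\Pi$ on sequences $X_0,\ldots,X_k$, depending on $H$ and zero on $\cB$, with these properties.
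\begin{enumerate}
\item[(a)] The steps have length at most $\delta\sqrt N$, and $M(X_j)=M^{(j)}+o(1)$.
\item[(b)] The marginal of $X_j$ is at most $e^{N(\Phi_0-\Phi(M^{(j)})+\eps)}e^{\beta H}dx$. The total mass is at most $e^{N(\Phi_0+\eps)}$.
\item[(c)] The marginal of $X_0$ is at most $1_\cW e^{\beta H}dx$, and the difference has expected mass at most $e^{N(\Phi_0-a)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Coordinates.} Fix a small $\vartheta>0$ and an integer $n$ with $(1-\vartheta)^n\leqslant\vartheta$. Let $g=(g_0,\ldots,g_n)$ be independent standard Gaussian vectors, and let $\omega=(c,M,\kappa_0,\ldots,\kappa_{n-1})$ with $|\kappa_i|<1$. Start from
\[
Y_0=c\sigma+Mv,\qquad V_0=\mathrm{span}(\sigma,v),\qquad D_0=1-\rho^2 .
\]
At step $i<n$ let $z_i$ be the projection of $\beta\partial H(Y_i)$ on $V_i^\perp$. Let $\hat z_i\in S$ be its normalization; for $i=0$ we normalize $z_0/M$, which is regular at $M=0$ because $\nabla H(\sigma)=0$. Let $\hat g_i\in S$ be the normalized projection of $g_i$ orthogonal to $V_i$ and $\hat z_i$. Put $V_{i+1}=V_i+\mathrm{span}(\hat z_i,\hat g_i)$ and
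\[
Y_{i+1}=Y_i+\sqrt{D_i}\left(\kappa_i\hat z_i+\sqrt{\vartheta(1-\kappa_i^2)}\,\hat g_i\right),\qquad D_{i+1}=D_i(1-\kappa_i^2)(1-\vartheta).
\]
Finally put $X(\omega,g)=Y_n+\sqrt{D_n}\,\hat g_n$, where $\hat g_n$ is the normalized projection of $g_n$ on $V_n^\perp$.

Give $(c,M)$ its law under $dx$, and let $\kappa_i$ be distributed independently as a coordinate of a uniform unit vector in dimension $N-2-2i$. Together with the law of $g$, we call this the reference law. By backward induction, $(X-Y_i)/\sqrt{D_i}$ is uniform on $S\cap V_i^\perp$ given the earlier steps. So $X$ is uniform on $S$ for almost every $H$. The reference density of $\omega$ is $e^{N\mathsf s(\omega)+o(N)}$, where
\[
\mathsf s(\omega)=\half\ln(1-\rho^2)+\half\sum_i\ln(1-\kappa_i^2).
\]

\emph{The energy.} Fix $\omega$. Put $t_i=1-D_i=(Y_i,Y_i)$, $t_{-1}=c^2$ and $\gamma_i=\xi'(t_i)-\xi'(t_{i-1})$. Since $\partial H(Y_{i-1})\in V_i$, for $i\geqslant1$ the vector $z_i$ is also the projection of $\beta(\partial H(Y_i)-\partial H(Y_{i-1}))$. We reveal in turn $H(Y_0)$, the vectors $z_i$, and the remainders
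\[
H(Y_{i+1})-H(Y_i)-\partial H(Y_i)\cdot(Y_{i+1}-Y_i),
\]
and at the end $H(X)-H(Y_n)$.

Each of these is a linear functional of the couplings, chosen using $g$ and the earlier ones. It is uncorrelated with the earlier ones, because the increments of $Y$ are orthogonal. By Gaussian conditioning and (\ref{section}), $z_i$ is conditionally a centred Gaussian of variance $\gamma_i$ on $V_i^\perp$. The scalars are independent Gaussians with deterministic variances. Thus $\beta H(X)$ is the sum of $N\beta ec^p$, of $\sum_i\kappa_i\sqrt{ND_i}\,|z_i|$, and of an independent centred Gaussian of variance at most $N\xi(1)$. (The term $i=0$ changes sign if $M<0$. This will occur only when $M=o(1)$, and the term is then $o(N)$.) It follows that
\begin{equation}
\PP_\sigma\left(\beta H(X)<N(\mathsf e(\omega)-\eps/2)\right)\leqslant e^{-a_0\eps^2N},\qquad
\mathsf e(\omega)=\beta Ec^p+\sum_i\kappa_i\sqrt{D_i\gamma_i},
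\label{energy}
\end{equation}
where the probability includes $g$. Since $\sum_i\gamma_i\leqslant\xi'(1)$, the constant $a_0$ does not depend on $\vartheta$ or $n$.

\emph{The curve of parameters.} For $\theta\in[0,1]$ define recursively
\begin{equation}
\kappa_i^2=\frac{\min(D_i,1-Q)^2\,\gamma_i}{D_i(1+\theta D_i\gamma_i)},\qquad\kappa_i\geqslant0.
\label{kappa}
\end{equation}
The curve starts at $(c,M,\theta)=(\sqrt q,0,1)$. It first lowers $\theta$ to $0$, and then raises $M$ to $M'$ with $c=c(M)$. We claim that, uniformly along it,
\begin{equation}
\mathsf e(\omega)+\mathsf s(\omega)\to\Phi(M)\qquad(\vartheta\to0).
\label{value}
\end{equation}

By (\ref{stable}), $t_{i+1}-t_i\leqslant D_i^2\gamma_i+\vartheta\leqslant k_0(t_i-t_{i-1})+\vartheta$. So the $i$th step is at most $k_0^iM^2+\vartheta/(1-k_0)$. In particular all the $\kappa_i$ are small if $\overline M$ and $\vartheta$ are small.

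Take $\theta=0$ and fix $j$. As $\vartheta\to0$ the first $j$ steps tend to those of the recursion
\[
t_{i+1}=\rho^2+(1-Q)^2\left(\xi'(t_i)-\xi'(c^2)\right),
\]
which increases geometrically to $Q$. For this recursion $1-\kappa_i^2=D_{i+1}/D_i$, so the logarithms telescope. As $j\to\infty$ these steps, with the initial terms of $\mathsf e$ and $\mathsf s$, contribute
\[
\beta Ec^p+(1-Q)\left(\xi'(Q)-\xi'(c^2)\right)+\half\ln(1-Q).
\]
The later steps are uniformly small and form Riemann sums. They contribute $\int_Q^1(1-t)\xi''(t)\,dt=\eta_Q(1-Q)$ to $\mathsf e$, and minus one half of this to $\mathsf s$. By (\ref{Q}) the total is (\ref{F}). When $M=0$ all the steps are small, and the same Riemann sums apply for every $\theta$. This proves (\ref{value}). It also shows that $\mathsf e\to\beta Eq^{p/2}+\eta_q(1-q)$ at the starting point $\omega_0$ of the curve.

\emph{The starting point.} Weight the reference law by $1_\cW(X)e^{\beta H(X)}$, so that $X$ has marginal $1_\cW e^{\beta H}dx$. After averaging over $H$, the total mass is at most $e^{N\Phi_0+o(N)}$, and given $(c,M)$ the normalized law of $(X,H)$ is the planted one.

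Given $X$, each $\hat g_i$ is drawn using only the vectors already revealed. The conditioning argument therefore still applies, but now $z_i$ has mean $\gamma_i(X-Y_i)$. The number $\kappa_i$ is the cosine of the angle between $\hat z_i$ and $X-Y_i$. By induction it concentrates at $\sqrt{D_i\gamma_i/(1+D_i\gamma_i)}$, which is (\ref{kappa}) at $\omega_0$. Also $\beta H(X)/N$ concentrates at $\beta Eq^{p/2}+\eta_q(1-q)$. So given $\eps_1>0$, for small $\vartheta$ and any $\eps_2>0$, we may impose
\begin{equation}
|\omega-\omega_0|\leqslant\eps_2,\qquad\beta H(X(\omega,g))\leqslant N(\mathsf e(\omega_0)+\eps_1)
\label{start}
\end{equation}
and lose an expected mass exponentially smaller than $e^{N\Phi_0}$.

\emph{The paths.} Choose a finite grid $\omega_0,\ldots,\omega_k$ on the curve, and put
\[
X_j=X(\omega+\omega_j-\omega_0,g).
\]
We define $\Pi$ by imposing (\ref{start}), the event $\cR\setminus\cB$, the bounds $|g_i|\leqslant2\sqrt N$, and two conditions for each $j$. The first is that $\beta H(X_j)/N$ be at least $\mathsf e(\omega+\omega_j-\omega_0)-\eps/2$. The second is that each vector normalized in the construction of $X_j$ have at least half its root mean square length.

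For fixed $\omega$, and without the weighting, each condition other than (\ref{start}) fails with probability at most $e^{-a_1N}$. By (\ref{energy}), $a_1$ is independent of $\vartheta$ and $\eps_1$. By (\ref{start}) and (\ref{value}), for small $\vartheta$ and $\eps_2$ the expected mass lost through these conditions is $O(e^{N(\Phi_0+3\eps_1-a_1)})$. We choose $\eps_1<\min(a_1,\eps)/10$, then $\vartheta$, then $\eps_2$. This proves (c) and the bound on the total mass.

The construction uses finitely many projections, evaluations of derivatives of $H$, and normalizations of vectors of length at least a constant times $\sqrt N$. Hence $|X_{j+1}-X_j|\leqslant K(\vartheta)|\omega_{j+1}-\omega_j|\sqrt N$, and a fine grid gives (a).

Finally, shifting $\omega$ multiplies its reference density by $e^{N(\mathsf s(\omega_j)-\mathsf s(\omega_0))}$, up to a factor $e^{\eps_1N}$. Since $X$ is uniform under the reference law, (\ref{start}) bounds the marginal of $X_j$ by
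\[
e^{N(\mathsf e(\omega_0)+\mathsf s(\omega_0)-\mathsf s(\omega_j)+2\eps_1)}\,dx .
\]
It is carried by points where $\beta H\geqslant N(\mathsf e(\omega_j)-\eps/2-\eps_1)$. Now (b) follows from (\ref{value}).
\end{proof}

\section{Results and interpretation}\label{results}

In the following statements $p,r\geqslant3$, and the initial point is drawn from $\mu$. Probabilities refer to the couplings, the initial point and the thermal noise.

\begin{theorem}\label{glass}
For every $0<T<\Td$ there is $J_*=J_*(p,r,T)$ such that, for every $J_0\geqslant J_*$,
\[
N^{-1}\ln\tau\to\Delta
\]
in probability as $N\to\infty$, where $\Delta$ is given by \textup{(\ref{params})} and \textup{(\ref{F})--(\ref{Delta})}.
\end{theorem}

\begin{proof}
Fix $\ell$ as in Lemmas~\ref{upper} and~\ref{notraps}, take $J_0$ large, and let $\eps$ be small compared with $\Delta$. Put $t_-=e^{N(\Delta-3\eps)}$ and $t_+=e^{N(\Delta+6\eps)}$.

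\emph{The final stage.} On $\cR$, for $M_1/2\leqslant M\leqslant1/2$, the choice (\ref{M1}) gives
\[
LM\geqslant-M-K+bM^{r-1}(1-M^2)\geqslant1 .
\]
The martingale part of $M$ has variance $O(1/N)$ per unit time. So from any point with $M=M_1$ the magnetization reaches $1/2$ within time $1$, with probability tending to one. For even $r$ the same holds on the negative side. It therefore suffices to show that $|M|$ first reaches $M_1$ at a time in $[t_-,t_+]$, and does so on the positive side if $r$ is odd.

Let $\pi(x,H)$ be the probability that this fails from $x$. We shall verify the hypothesis of Lemma~\ref{transfer}. Without changing $\pi$, we modify $u$ for $|M|>2M_1$ so that it is bounded by its original value at $3M_1$. Note that $e^G=e^{\beta H+o(N)}$ on $\cW$.

The layer $\{\ell/2\leqslant|c-\sqrt q|\leqslant\ell\}$ has expected weight at most $e^{N(\Phi_0-2a_2)}$, with $a_2>0$ independent of $J_0$. Let $\cB$ be the event that $\cR$ fails, or this layer has weight above $e^{N(\Phi_0-a_2)}$, or $\Sigma$ has weight above $e^{N(\Phi_0+\eps)}$, or the conclusion of Lemma~\ref{upper} at $M'=\pm M_\mathrm{b}$ or of Lemma~\ref{notraps} fails. This event is rare, and in the next three steps we work outside it. For large $J_0$, both $a_2-u(3M_1)$ and $u(M_1/2)$ exceed $2\Delta$.

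\emph{No early exit.} Apply Lemma~\ref{cut} to $\Sigma\cap\{|M|<M_\mathrm{b}\}$, with $\psi$ vanishing in this set except on a thin boundary layer. By Lemma~\ref{upper} the layer has $e^G$-mass at most $e^{N(\Phi_0-\Delta+2\eps)}$. So exits before $t_-$ contribute at most $e^{N(\Phi_0-\eps)+o(N)}$ to $\int_\cW\pi e^{\beta H}$.

\emph{No exit on the wrong side.} Apply Lemma~\ref{cut} to $\Sigma$ if $r$ is even, and to $\Sigma\cap\{M>-M_1\}$ if $r$ is odd. The boundary layer has $e^G$-mass $O(e^{N(\Phi_0-2\Delta+\eps)})$. So exits from this set before $t_+$ contribute at most $e^{N(\Phi_0-\eps)}$.

\emph{Exit before $t_+$.} Take $\Pi$ from Lemma~\ref{transport} with $M'=3M_1/2$. By (a), (b) and the definition of $\Delta$, its marginals are at most $e^{N(\Delta+\eps)+o(N)}e^Gdx$. The end point $X_k$ lies outside $\Omega$, where $f_{t_+}=0$. For small $\delta$, Lemmas~\ref{flow} and~\ref{notraps} give
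\[
\int f_{t_+}(X_0)^2\,d\Pi\leqslant e^{N(\Delta+2\eps)+o(N)}\,\frac{e^{N(\Phi_0+\eps)}}{t_+}=e^{N(\Phi_0-3\eps)+o(N)} .
\]
By the Cauchy--Schwarz inequality, $\int f_{t_+}(X_0)\,d\Pi\leqslant e^{N(\Phi_0-\eps)+o(N)}$.

By Lemma~\ref{transport}(c), the part of the weight of $\cW$ which is not carried by $\Pi$ has expectation at most $e^{N(\Phi_0-a)}$. This includes all of it on $\cB$. Adding the contributions, Lemma~\ref{transfer} applies. Since $\eps$ is arbitrary and the choice of $J_0$ did not depend on it, the theorem follows.
\end{proof}

\begin{theorem}\label{liquid}
For every $T>\Td$ and $\eps>0$ there is $J_*=J_*(p,r,T,\eps)$ such that, for every $J_0\geqslant J_*$,
\[
\DL-o(1)\leqslant N^{-1}\ln\tau\leqslant(1+\eps)\DL
\]
with probability tending to one as $N\to\infty$.
\end{theorem}

\begin{proof}
Here $Z=e^{N\Phi_0+o(N)}$ and $\Phi_0=\PL(0)$. The lower bound is Lemma~\ref{cut}, with the boundary placed at a value of $|M|$ where $\DL$ is attained.

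For the upper bound apply Lemma~\ref{response} to $h=\beta H$, with a small tolerance $\eps'$. With probability tending to one, $x_0$ satisfies (\ref{good}), and both $M(x_0)$ and $(v,m(x_0))$ are $o(1)$. Let $X(s)$ be the integral curve of $w$ from such a point. By the Lipschitz bounds there is $s_0>0$, independent of $J_0$, such that for $0\leqslant s\leqslant s_0$,
\[
|M(X(s))-s|\leqslant2\eps's+o(1),\qquad|(v,m(X(s)))|\leqslant2\eps's+o(1).
\]
Transport the weight of these starting points along the curves. By (\ref{poisson}), its density with respect to $e^{\beta H}dx$ at time $s$ is
\[
\exp\left(N\int_0^s\left(M-(v,m)\right)ds'\right)\leqslant e^{N(1+4\eps')s^2/2+o(N)} .
\]

Take $J_0$ so large that $3M_1/2\leqslant s_0$, and sample the curves on a fine grid of $[0,3M_1/2]$. This gives a measure $\Pi$ for Lemma~\ref{flow} whose paths end outside $\Omega$, with
\[
N^{-1}\ln\Lambda=\max_{s\geqslant0}\left[\half(1+4\eps')s^2-u((1-2\eps')s)\right]+o(1).
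\]
By (\ref{DLasym}) this is $(1+O(\eps'))\DL$ for large $J_0$. Lemmas~\ref{flow} and~\ref{notraps} then show that $\tau_\Omega\leqslant e^{N(1+O(\eps'))\DL}$ with probability tending to one. The side of exit and the final stage are treated as in Theorem~\ref{glass}.
\end{proof}

\begin{corollary}
Let $T\neq\Td$. As $N\to\infty$ and then $J_0\to\infty$, in probability,
\[
\frac{\ln\tau}{N\DL}\to y^{-r/(r-2)},\qquad
J_0^{2/(r-2)}\,\frac{\ln\tau}N\to\mathcal A(T)=\frac{r-2}{2r}\left[\frac{T^2}{(1-q)^r}\right]^{1/(r-2)}.
\]
The first limit is $1$ for $T>\Td$, and exceeds $(p-1)^{r/(r-2)}$ for $T<\Td$. On cooling, $\mathcal A$ decreases until $\Td$, where it jumps up by the factor $(p-1)^{r/(r-2)}$. It remains above this new value at all lower temperatures.
\end{corollary}

\begin{proof}
The limits follow from the two theorems with (\ref{qbar}), (\ref{DLasym}) and (\ref{Dasym}). For $T<\Td$ we have $1-q\leqslant y<1/(p-1)$, and both tend to $1/(p-1)$ as $T\to\Td$. By (\ref{params}), $\beta^2(1-q)^2=y/(pq^{p-2})<\bd^2/(p-1)^2$. Hence $\beta^2(1-q)^r<\bd^2(p-1)^{-r}$.
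\end{proof}

The two barriers correspond to two susceptibilities. The curvature of $f(M)$ at $M=0$ is set by the equilibrium susceptibility $\beta(1-\qb)$, which includes the transfer of weight between pure states. When $J_0$ is large the glass nucleates before it can leave its own state. It must then build the magnetization by deforming that state, whose susceptibility is only $\beta(1-q)$. The ratio of the two is $y$.

The difference is clearest for $\Ts<T<\Td$. There the curvature of $f(M)$ at the origin is still that of the paramagnet, and the leading order of the Landau barrier continues to fall as the system is cooled. The true exponent is already several times larger. For $r=p$ the corollary also identifies the best temperature at which to run the dynamics as a decoder, from this initial law and in the limit of large $J_0$: it lies just above $\Td$.

\section{Conclusions}

We have determined the exponential lifetime of the unmagnetized equilibrium state of the spherical $p$-spin glass with an $r$-spin ferromagnetic interaction, for all $p,r\geqslant3$, all $T<\Td$ and all sufficiently large $J_0$. It is governed by the free energy of a single pure state, and is exponentially longer than the constrained free energy predicts. Above $\Td$ that prediction holds to leading order in large $J_0$, so the leading coefficient is discontinuous at the dynamical transition.

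The threshold $J_*$ is not explicit and depends on $T$, and above $\Td$ we have not removed the factor $1+\eps$. The results do not cover a quench from a random configuration. Nor do they cover weak couplings, for which the system may visit many pure states before it orders.

\end{document}
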